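\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bpi}{{\overline{\pi}}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eapp}{\epsilon_{\mathrm{approx}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Guarantee for\\ Dense and Diverse Goal Coverage}
\author{Claude}
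\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh, Saket and Raghuveer combine the Frank--Wolfe method with Fitted Q-Iteration (FQI) to learn a policy mixture that spreads its visits over many goal states. Their main theorem bounds the optimality gap of this mixture, and its proof imports a substantial result on nonparametric regression. We give a short, elementary proof of the same bound with the same constants. The regression theory is replaced by one exponential moment estimate, and error propagation by one seminorm inequality. The only facts we quote are the basic optimality theorem for discounted MDPs, the Sauer--Shelah lemma and McDiarmid's inequality. The proof covers all parameter values for independent transitions, which is the model the original argument uses. It also covers pooled trajectories of horizon up to $(1-\gamma)^{-2}$, and we show that for trajectories some restriction on the horizon is necessary.
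\end{abstract}

\section{Introduction}\label{sec:intro}

An agent that is rewarded for reaching any state in a goal set $\gS^+$ has no reason to reach more than one of them. To obtain broad coverage, \citet{ssr} maximize
\[
\gZ(\bpi)=\sum_{s\in\gS^+}\Bigl(d[\bpi](s)-\tfrac12 d[\bpi](s)^2\Bigr)
\]
over policy mixtures $\bpi$, where $d[\bpi]$ is the discounted state distribution. Their algorithm, DDGC, runs for $K$ rounds. Each round estimates the current state distribution, turns it into a reward that favors neglected goals, and adds to the mixture a policy computed by FQI. Their main result (Theorem 3.5 there) is a high-probability bound on the optimality gap of the final mixture.

Most of the difficulty lies in the least squares steps of FQI. The original proof handles them by quoting Equation 35 of \citet{lvy}. That result rests in turn on a ratio-type uniform deviation theorem (\citealp{lbw}; \citealp[Theorem 11.4]{gkkw}), on the packing bound of \citet{haussler}, and on Bernstein's inequality.

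\medskip\noindent\textbf{Our Contributions.}
We prove the bound (Theorem~\ref{thm:main} below) without these results and without any lemma of \citet{ssr}. The proof has three parts.
\begin{enumerate}
\item \emph{Optimization.} The objective is quadratic, so one identity replaces the Hessian, functional derivative and curvature computations.
\item \emph{Regression.} We round the predictors to a grid, swap the sample with an independent copy, and use $\cosh u\le e^{u^2/2}$. This controls all FQI steps of a round at once. The excess loss is affine in the estimated state distribution, so the dependence of the reward on the data is handled by checking point masses.
\item \emph{Propagation.} One seminorm inequality carries the regression errors to the greedy policy, with no recursively constructed distributions. The error in the reward stays outside this recursion and costs one use of Cauchy--Schwarz.
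\end{enumerate}
This route also avoids three steps that the original proof does not justify: applying a fixed-target regression bound to targets computed from the same data, using a single-state Hoeffding bound at all states simultaneously, and applying concentrability to distributions that are not discounted occupancies.

The original statement leaves the sampling model implicit, and a few of its conventions differ from those of its proof. We follow the proof. Supplementary~\ref{app:conventions} lists the differences and explains why the statement, if read to the letter, holds trivially.

\subsection{Prior Works}
We know of no other proof of this theorem. We group the work we build on by the step in which it is used.

\medskip\noindent\textbf{Frank--Wolfe in Reinforcement Learning.}
The reduction of a concave objective of the state distribution to a sequence of reward maximization problems is due to \citet{hazan}. Lemma~\ref{lem:fw} is the standard Frank--Wolfe recursion \citep{jaggi}, which \citet{ssr} also use, and we claim no novelty for it. \citet{lin} treat concave utilities without coverage assumptions, for a different algorithm and under linear or bilinear dynamics.

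\medskip\noindent\textbf{Analyses of FQI.}
Separating regression from error propagation is classical, as is handling data reuse by a bound that is uniform over targets \citep{ms,cj}. Span seminorms were used for error propagation by \citet{scherrer}, and we use the performance difference identity of \citet{kl}. \citet{xj} contrast per-step concentrability with the weaker occupancy-based notion, which is the one assumed here. \citet{hck} analyze FQI on adaptive data using a fresh batch for each regression and sup-norm covers. Our setting requires data reuse and a bound in terms of the pseudo-dimension.

\medskip\noindent\textbf{Shifted Empirical Processes.}
Keeping a negative quadratic term through symmetrization is a known way to obtain fast rates; see \citet{wegkamp}, \citet{lm}, and especially \citet{lrs} and \citet{zh}. Lemma~\ref{lem:reg} adapts their idea to the targets of DDGC. Lemma~\ref{lem:freq} is the usual argument for concentration of a mean in Euclidean norm \citep[Chapter 4]{stc}.

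\section{Preliminaries}\label{sec:prelim}

\textbf{MDP.} The state space $\gS$ and action space $\gA$ are finite. The transition kernel is $P$, the start distribution is $\rho_0$, and $R$ is the indicator of $\gS^+\subseteq\gS$. We take $\gamma\in(0,1)$, since for $\gamma=0$ the objective is constant. We write $V=V_{\max}=1/(1-\gamma)$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|g\|_\nu^2=\ip{\nu}{g^2}$ for a distribution $\nu$.

\medskip\noindent\textbf{Policies \& Mixtures.} A mixture $\bpi$ is a distribution over the set of all stationary policies, from which one policy is drawn per episode. Put
\[
d[\bpi](s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\bpi(s_t=s,\ a_t=a),
\]
and let $d[\bpi]\in\Delta(\gS)$ be its state marginal.

\medskip\noindent\textbf{Action-Value Predictors.} The class $\gF$ consists of functions $\gS\times\gA\to[0,V]$. Its pseudo-dimension $D=\dim_\gF$ is the VC-dimension of the indicators $(s,a,c)\mapsto\mathbb{I}\{f(s,a)\ge c\}$, $f\in\gF$.

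\medskip\noindent\textbf{Quoted Facts.} We use three textbook results.
\begin{itemize}
\item[(F1)] In a finite discounted MDP with any reward, the Bellman optimality operator has a unique fixed point $Q^*$, the optimal action-value function. The best return over all history-dependent policies is $\E\max_aQ^*(s_0,a)$, and a stationary policy attains it \citep[Section 6.2]{puterman}.
\item[(F2)] A binary class of VC-dimension $D$ has at most $(M+1)^D$ restrictions to any $M$ points \citep{sauer}.
\item[(F3)] If a function $\varphi$ of $m$ independent variables changes by at most $c$ when one variable is changed, then $\Pr(\varphi>\E\varphi+u)\le\exp(-2u^2/(mc^2))$ for $u>0$ \citep{mcdiarmid}.
\end{itemize}

\subsection{Optimization Objective}
Let $x[\bpi](s)=R(s)\,d[\bpi](s)$. For two mixtures with $x=x[\bpi]$ and $x'=x[\bpi']$, expanding the square gives
\begin{equation}\label{eq:quad}
\gZ(\bpi')-\gZ(\bpi)=\ip{R-x}{x'-x}-\tfrac12\|x'-x\|^2 .
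\end{equation}
The curvature constant $C_\gZ$ is the supremum of $2/\lambda^2$ times the linearization error of $\gZ$ over a step from $\bpi$ to $(1-\lambda)\bpi+\lambda\bpi'$. By \eqref{eq:quad}, $C_\gZ=\sup\|x'-x\|^2$. Every $d[\bpi]$ is $(1-\gamma)\rho_0$ plus $\gamma$ times a probability vector, and any two probability vectors are within distance $\sqrt2$. Hence
\begin{equation}\label{eq:diam}
\|x'-x\|\le\sqrt2\,\gamma .
\end{equation}
We fix a maximizer $\bpi^*$ of $\gZ$ and write $x^*=x[\bpi^*]$.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:ddgc} recalls DDGC for finite MDPs. We abbreviate $n=HN_T$ and $N=N_{\mathrm{FQI}}$, and we write $x_k=x[\bpi_k]$ and $h_k=\gZ(\bpi^*)-\gZ(\bpi_k)$. Throughout, $\delta,\delta_d\in(0,1)$.

\begin{algorithm}[ht]
\caption{DDGC with FQI \citep{ssr}}\label{alg:ddgc}
\begin{algorithmic}[1]
\State Choose any mixture $\bpi_0$.
\For{$k=1,\dots,K$}
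\State Draw $N_T$ independent trajectories $(s^i_0,\dots,s^i_H)$ from $\bpi_{k-1}$.
\State $\hat d_k(s)\gets\frac{1-\gamma}{N_T(1-\gamma^H)}\sum_{i}\sum_{t=0}^{H-1}\gamma^t\,\mathbb{I}\{s^i_t=s\}$ and $\hat r_k(s)\gets R(s)(1-\hat d_k(s))$.
\State Let $\gD_k$ be the transitions available for batch RL, and choose any $f_{k,0}\in\gF$.
\For{$j=1,\dots,N$}
\State $f_{k,j}\gets\argmin_{f\in\gF}\sum_{(s,a,s')\in\gD_k}\bigl(f(s,a)-\hat r_k(s')-\gamma\max_{a'}f_{k,j-1}(s',a')\bigr)^2$
\EndFor
\State $\mu_k(s)\gets\argmax_a f_{k,N}(s,a)$
\State $\bpi_k\gets(1-\lambda_k)\bpi_{k-1}+\lambda_k\mu_k$, where $\lambda_k=2/(k+1)$.
\EndFor
\State \Return $\bpi_K$
\end{algorithmic}
\end{algorithm}

The outer loop reduces the problem to a bound for a single round.

\begin{lemma}[proved in Supplementary~\ref{app:fw}]\label{lem:fw}
If $\ip{R-x_{k-1}}{x^*-x[\mu_k]}\le\xi$ for all $k\le K$, then $h_K\le\xi+2C_\gZ/(K+1)$.
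\end{lemma}

To bound $\xi$ we first make the sampling model explicit.

\begin{assumption}[Sampling]\label{asn:data}
The data $\gD_k$ consist of a non-random number $B_k\ge1$ of batches of $n$ transitions, collected one after another. Conditionally on the history before its collection, a batch is made of independent groups of fixed sizes at most $L$, and each of its transitions has $s'\sim P(\cdot\mid s,a)$ given $(s,a)$. We write $\nu_k$ for the average, over all $B_kn$ transitions, of these conditional laws of $(s,a)$.
\end{assumption}

The original proof treats $\gD_k$ as $n$ i.i.d.\ transitions, which is the case $B_k=L=1$. Pooling exploration batches with the trajectories of rounds $1,\dots,k$ is the case $L=H$. We assume no independence between $\gD_k$ and $\hat r_k$. The other two assumptions are those of \citet{ssr}, in the form their proof uses.

\begin{assumption}[Concentrability]\label{asn:conc}
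$d[\bpi](s,a)\le C\nu_k(s,a)$ for all $\bpi$, $s$, $a$ and $k$.
\end{assumption}

\begin{assumption}[Inherent Bellman Error]\label{asn:ibe}
$\inf_{g\in\gF}\|g-\gT_kf\|_{\nu_k}\le\eapp$ for all $f\in\gF$ and all $k$, where
$\gT_kf(s,a)=\E_{s'\sim P(\cdot\mid s,a)}[\hat r_k(s')+\gamma\max_{a'}f(s',a')]$.
\end{assumption}

Under these assumptions, the next three lemmas bound the regression errors, their effect on $\mu_k$, and the error in $\hat d_k$.

\begin{lemma}[proved in Supplementary~\ref{app:reg}]\label{lem:reg}
Suppose $|\gA|\le n$, and let $\Lambda=10D\log(2n)+\log(K/\delta)$. With probability at least $1-\delta$, for all $1\le k\le K$ and $1\le j\le N$,
\[
\|f_{k,j}-\gT_kf_{k,j-1}\|_{\nu_k}^2\le\omega^2:=\frac87\Bigl(\eapp^2+\frac{225V^2L\Lambda}{n}\Bigr).
\]
\end{lemma}

\begin{lemma}[proved in Supplementary~\ref{app:prop}]\label{lem:prop}
Let $\kappa=\sqrt2\,\gamma(1+\sqrt\gamma)^2V^{3/2}$. If $\|f_{k,j}-\gT_kf_{k,j-1}\|_{\nu_k}\le\omega$ for $1\le j\le N$, then
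\[
\ip{\hat r_k}{x^*-x[\mu_k]}\le\kappa\sqrt C\,\omega+2V\gamma^{N+1}.
\]
\end{lemma}

\begin{lemma}[proved in Supplementary~\ref{app:freq}]\label{lem:freq}
Let $\eta=\gamma^H+\sqrt{\log(2K/\delta_d)/(2N_T)}$. With probability at least $1-\delta_d$, we have $\|\hat d_k-d[\bpi_{k-1}]\|\le2\sqrt2\,\eta$ for all $k\le K$.
\end{lemma}

\begin{theorem}[{\citealp[Theorem 3.5]{ssr}}]\label{thm:main}
Let Assumptions~\ref{asn:data}--\ref{asn:ibe} hold with $L=1$, or more generally with $L\le V_{\max}^2$. With probability at least $1-(\delta+\delta_d)$,
\begin{align*}
h_K\le{}&\frac{\sqrt C}{(1-\gamma)^2}\sqrt{4\eapp^2+\frac{48\cdot214\cdot V_{\max}^4}{HN_T}\,\Psi(\delta/K)}
+\frac{\gamma^{N_{\mathrm{FQI}}}V_{\max}}{1-\gamma}+\frac{2C_\gZ}{K+1}\\
&+\frac1{(1-\gamma)^2}\left(\gamma^H+\sqrt{\frac{\log(2K/\delta_d)}{2N_T}}\right),
\end{align*}
where $\Psi(\delta)=\log\bigl(28e(\dim_\gF+1)N_{\mathrm{FQI}}/\delta\bigr)+\dim_\gF\log(640HN_TV_{\max}^2)$.
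\end{theorem}

\begin{proof}
Assumption~\ref{asn:conc}, applied to the policy that always plays $a$, gives $1\le C\nu_k(\gS\times\{a\})$. Summing over $a$ shows that $|\gA|\le C$. If $C>n$, the first term of the bound exceeds $1\ge h_K$. We may therefore assume $|\gA|\le n$.

Work on the events of Lemmas~\ref{lem:reg} and~\ref{lem:freq}. We have $R-x_{k-1}=\hat r_k+R\cdot(\hat d_k-d[\bpi_{k-1}])$. Use Lemma~\ref{lem:prop} for the first summand, and Cauchy--Schwarz with \eqref{eq:diam} for the second. Lemma~\ref{lem:fw} then gives
\begin{equation}\label{eq:sharp}
h_K\le\kappa\sqrt C\,\omega+2V\gamma^{N+1}+4\gamma\eta+\frac{2C_\gZ}{K+1}.
\end{equation}
It remains to compare constants. Since $4\gamma\le V$, the two middle terms are at most $V^2\gamma^N$ and $V^2\eta$. With $u=\sqrt\gamma$ we have $\kappa^2/V^4=2u^4(1+u)^5(1-u)$. On $(0,1)$ the derivative of this function vanishes only where $5u^2=2u+2$. Its maximum is thus attained at $u=(1+\sqrt{11})/5$ and equals $3.41\ldots<7/2$. As $L\le V^2$ and $\Lambda\le10\Psi(\delta/K)$,
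\[
\kappa^2\omega^2\le V^4\Bigl(4\eapp^2+\frac{9000\,V^4}{n}\Psi(\delta/K)\Bigr),
\]
and $9000<48\cdot214$.
\end{proof}

When $|\gA|\le n$, inequality \eqref{eq:sharp} holds for every $L$. For $L=1$ it lowers the power of $V$ in the statistical part of the first term from $4$ to $5/2$. For trajectories, the condition $H\le V^2$ is met by the values $\gamma=0.99$ and $H=500$ used in the experiments of \citet{ssr}.

\section{Conclusion}
The guarantee for DDGC follows from a quadratic identity, one symmetrization and one seminorm recursion, together with a routine estimate of a mean. The same argument accounts for the reuse of data across FQI steps and across rounds. Like the original theorem, it concerns finite MDPs. We do not treat the continuous actor--critic variant, or exploration rules that couple the trajectories within one batch.

\begin{thebibliography}{99}\small
\bibitem[Chen and Jiang(2019)]{cj} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
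\bibitem[Gy\"orfi et~al.(2002)]{gkkw} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Haussler(1995)]{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem[Hau{\ss}mann et~al.(2026)]{hck} M.~Hau{\ss}mann, M.~M.~\c{C}elikok and M.~Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
\bibitem[Hazan et~al.(2019)]{hazan} E.~Hazan, S.~Kakade, K.~Singh and A.~Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.
\bibitem[Jaggi(2013)]{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kakade and Langford(2002)]{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
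\bibitem[Le et~al.(2019)]{lvy} H.~M.~Le, C.~Voloshin and Y.~Yue. Batch policy learning under constraints. \emph{ICML}, 2019. arXiv:1903.08738.
\bibitem[Lecu\'e and Mitchell(2012)]{lm} G.~Lecu\'e and C.~Mitchell. Oracle inequalities for cross-validation type procedures. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem[Lee et~al.(1996)]{lbw} W.~S.~Lee, P.~L.~Bartlett and R.~C.~Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015. arXiv:1502.06134.
\bibitem[Lin et~al.(2026)]{lin} M.~Q.~Lin, A.~Magd and S.~Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
\bibitem[McDiarmid(1989)]{mcdiarmid} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
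\bibitem[Munos and Szepesv\'ari(2008)]{ms} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 9, 2008.
\bibitem[Puterman(1994)]{puterman} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Sauer(1972)]{sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13, 1972.
\bibitem[Scherrer(2013)]{scherrer} B.~Scherrer. Performance bounds for $\lambda$ policy iteration and application to the game of Tetris. \emph{JMLR}, 14, 2013. arXiv:0711.0694.
\bibitem[Shawe-Taylor and Cristianini(2004)]{stc} J.~Shawe-Taylor and N.~Cristianini. \emph{Kernel Methods for Pattern Analysis}. Cambridge University Press, 2004.
\bibitem[Singh et~al.(2025)]{ssr} S.~Singh, R.~Saket and A.~Raghuveer. Dense and diverse goal coverage in multi goal reinforcement learning. arXiv:2510.25311, 2025.
\bibitem[Wegkamp(2003)]{wegkamp} M.~Wegkamp. Model selection in nonparametric regression. \emph{Ann. Statist.}, 31, 2003.
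\bibitem[Xie and Jiang(2020)]{xj} T.~Xie and N.~Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020. arXiv:2003.03924.
\bibitem[Zhivotovskiy and Hanneke(2016)]{zh} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Proof of Lemma~\ref{lem:fw}}\label{app:fw}
By \eqref{eq:quad} and the hypothesis,
\[
h_{k-1}\le\ip{R-x_{k-1}}{x^*-x_{k-1}}\le\ip{R-x_{k-1}}{x[\mu_k]-x_{k-1}}+\xi .
\]
Since $x_k-x_{k-1}=\lambda_k(x[\mu_k]-x_{k-1})$, a second use of \eqref{eq:quad} gives $h_k\le h_{k-1}-\lambda_k(h_{k-1}-\xi)+\lambda_k^2C_\gZ/2$. Therefore
\[
k(k+1)(h_k-\xi)\le(k-1)k\,(h_{k-1}-\xi)+2C_\gZ .
\]
Sum over $k=1,\dots,K$ and divide by $K(K+1)$. \qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
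If $D=0$, then $\gF$ is a single function and Assumption~\ref{asn:ibe} gives the result. Let $D\ge1$.

For $\theta=(f,g,f',p)\in\gF^3\times\Delta(\gS)$, define the target
\[
y(s')=R(s')(1-p(s'))+\gamma\max_{a'}f'(s',a')\in[0,V].
\]
On a transition $(s,a,s')$, with $f,g$ evaluated at $(s,a)$ and $y$ at $s'$, put
\[
\ell_\theta=(f-y)^2-(g-y)^2=(f-g)(f+g-2y),\qquad w_\theta=(f-g)^2/60 .
\]
Extend both to collections of transitions by summation. Consider one batch $\Gamma$, with expectations conditional on the preceding history, and let
\[
\Phi(\Gamma)=\sup_\theta\bigl\{\E[\ell_\theta(\Gamma)-2w_\theta(\Gamma)]-\ell_\theta(\Gamma)\bigr\},\qquad\beta=\frac1{240V^2L}.
\]
We will show that
\begin{equation}\label{eq:mgf}
\E\,e^{\beta\Phi(\Gamma)}\le(2n)^{10D}.
\end{equation}

\noindent\textbf{Rounding.}
The expression in braces is affine in $p$, so we may restrict $p$ to point masses. Round $f,g,f'$ down to multiples of $V/n$. Then each of $f,g,y$ stays in $[0,V]$ and decreases by at most $V/n$, so each squared difference changes by at most $2V^2/n$. The expression changes by at most $(4+\frac1{30})\cdot2V^2\le9V^2$, which costs a factor $e^{9\beta V^2}\le2$ in \eqref{eq:mgf}.

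Any $2n$ transitions involve at most $2n(1+|\gA|)\le4n^2$ pairs $(s,a)$ or $(s',a')$. A rounded value is determined by $n$ threshold comparisons, so by (F2) each of $f,g,f'$ has at most $(5n^3)^D$ restrictions to these pairs. A point mass has at most $2n+1\le 3n$ restrictions to the next states. On these transitions, the rounded $\theta$ therefore give at most $3n(5n^3)^{3D}\le\frac12(2n)^{10D}$ distinct pairs $(\ell_\theta,w_\theta)$.

\medskip\noindent\textbf{Swapping.}
Put $z_\theta=\ell_\theta-w_\theta=(f-g)\bigl(\frac{59}{60}f+\frac{61}{60}g-2y\bigr)$. The last factor lies in $[-2V,2V]$. For a group $G$ of at most $L$ transitions, Cauchy--Schwarz thus gives $\beta z_\theta(G)^2\le w_\theta(G)$.

Let $G_i$ be the groups of $\Gamma$ and $G_i'$ those of an independent copy. By the rounding step and Jensen's inequality,
\[
\E\,e^{\beta\Phi(\Gamma)}\le2\,\E\max_{\theta\text{ rounded}}\ \prod_i\exp\Bigl(\beta\bigl[z_\theta(G_i')-z_\theta(G_i)-w_\theta(G_i)-w_\theta(G_i')\bigr]\Bigr).
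\]
Exchange $G_i$ and $G_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law. Condition on the $2n$ transitions, and bound the maximum by the sum over the distinct pairs $(\ell_\theta,w_\theta)$. In each summand the factors are independent. With $z,w$ and $z',w'$ denoting the values on $G_i$ and $G_i'$, the $i$th factor has mean
\[
\cosh\bigl(\beta(z'-z)\bigr)\,e^{-\beta(w+w')}\le\exp\bigl(\beta^2(z^2+z'^2)-\beta(w+w')\bigr)\le1 .
\]
There are at most $\frac12(2n)^{10D}$ summands, which proves \eqref{eq:mgf}.

\medskip\noindent\textbf{Least squares.}
Apply \eqref{eq:mgf} successively to the batches of $\gD_k$ to get $\E\exp(\beta\sum_\Gamma\Phi(\Gamma))\le(2n)^{10DB_k}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_\Gamma\Phi(\Gamma)\le B_k\Lambda/\beta$ for every $k\le K$.

This bound is uniform in $\theta$, so we may take $\theta=(f,g,f',\hat d_k)$ with $f=f_{k,j}$, $f'=f_{k,j-1}$ and any $g\in\gF$. Then $\ell_\theta(\gD_k)\le0$, because $f$ minimizes the squared loss. The mean of $y$ under $P(\cdot\mid s,a)$ is $\gT_kf'(s,a)$. Writing $e_f=\|f-\gT_kf'\|_{\nu_k}$ and $e_g=\|g-\gT_kf'\|_{\nu_k}$, and dividing by $B_kn$, we obtain
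\[
e_f^2-e_g^2\le\frac{\|f-g\|_{\nu_k}^2}{30}+\frac{\Lambda}{\beta n}\le\frac{e_f^2+e_g^2}{15}+\frac{240V^2L\Lambda}{n}.
\]
Hence $e_f^2\le\frac87(e_g^2+225V^2L\Lambda/n)$. Take the infimum over $g$ and use Assumption~\ref{asn:ibe}. \qed

\section{Proof of Lemma~\ref{lem:prop}}\label{app:prop}
Drop the index $k$. Let $Q^*$ be the fixed point of $\gT$; it takes values in $[0,V]$. Let $\gP_t$ be the set of laws of $(s_t,a_t)$ under all history-dependent policies started from $\rho_0$, and define the seminorm
\[
\spn_t(g)=\sup_{p,q\in\gP_t}\ip{p-q}{g}.
\]
The discounted number of visits to a pair $(s,a)$ is a return, so by (F1) a stationary policy maximizes it. Assumption~\ref{asn:conc} therefore gives $p\le CV\gamma^{-t}\nu$ for all $p\in\gP_t$. The same bound holds for $|p-q|$, whose total mass is at most $2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:span}
\spn_t(g)\le\sqrt{2CV}\,\gamma^{-t/2}\|g\|_\nu .
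\end{equation}
At each state, $\max_af-\max_aQ^*$ lies between $\min_a(f-Q^*)$ and $\max_a(f-Q^*)$. A policy is free to play the minimizing or the maximizing action at time $t+1$. Hence $\spn_t(\gT f-Q^*)\le\gamma\spn_{t+1}(f-Q^*)$, and with \eqref{eq:span},
\[
\spn_t(f_j-Q^*)\le\sqrt{2CV}\,\gamma^{-t/2}\omega+\gamma\spn_{t+1}(f_{j-1}-Q^*).
\]
Iterating, and using $|f_0-Q^*|\le V$, we get
\begin{equation}\label{eq:unroll}
\spn_t(f_N-Q^*)\le\frac{\sqrt{2CV}\,\gamma^{-t/2}\omega}{1-\sqrt\gamma}+2V\gamma^N .
\end{equation}

Let $J(\bpi)=\E_\bpi\sum_{t\ge0}\gamma^t\hat r(s_{t+1})$. Run the policy $\mu$, and let $a_t^*$ maximize $Q^*(s_t,\cdot)$. By (F1), $J(\bpi^*)\le\E Q^*(s_0,a_0^*)$. The Bellman equation gives $\E\hat r(s_{t+1})=\E[Q^*(s_t,a_t)-\gamma Q^*(s_{t+1},a_{t+1}^*)]$. Summing over $t$,
\[
J(\bpi^*)-J(\mu)\le\sum_{t\ge0}\gamma^t\,\E\bigl[Q^*(s_t,a_t^*)-Q^*(s_t,a_t)\bigr]\le\sum_{t\ge0}\gamma^t\spn_t(f_N-Q^*).
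\]
The last step holds because $f_N(s_t,a_t)\ge f_N(s_t,a_t^*)$ and both pairs have laws in $\gP_t$. By \eqref{eq:unroll}, the sum is at most $\sqrt{2CV}\,\omega/(1-\sqrt\gamma)^2+2V^2\gamma^N$.

Finally, $\hat r$ vanishes outside $\gS^+$ and the law of $s_0$ does not depend on the policy, so
\[
\ip{\hat r}{x^*-x[\mu]}=\gamma(1-\gamma)\bigl(J(\bpi^*)-J(\mu)\bigr).
\]
Substituting $1/(1-\sqrt\gamma)=(1+\sqrt\gamma)V$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:freq}}\label{app:freq}
Condition on the history before round $k$. Then $\hat d_k$ is an average of $N_T$ independent probability vectors. Thus $\varphi=\|\hat d_k-\E\hat d_k\|$ satisfies $\E\varphi^2\le1/N_T$, and changing one trajectory changes $\varphi$ by at most $\sqrt2/N_T$. By (F3), with probability at least $1-\delta_d/K$,
\[
\varphi\le\frac{1+\sqrt{\log(K/\delta_d)}}{\sqrt{N_T}}\le2\sqrt{\frac{\log(2K/\delta_d)}{N_T}} .
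\]
Also $d[\bpi_{k-1}]=(1-\gamma^H)\E\hat d_k+\gamma^Hq$ for some probability vector $q$, so $\|\E\hat d_k-d[\bpi_{k-1}]\|\le\sqrt2\,\gamma^H$. Add the two bounds and take a union bound over $k$. \qed

\section{Conventions in the Original Statement}\label{app:conventions}
This section is not used in the proof. It records four points at which the text of \citet{ssr} admits two readings, and the reason for our choice in each case.

\medskip\noindent\textbf{Reference distribution.}
Their assumptions are printed relative to the discounted distribution of each mixture $\bpi_k$. Their proof, and their discussion of accumulated data, use the data distribution instead, as we do. The two agree when the data are drawn from that discounted distribution.

Read to the letter, the printed version makes the theorem trivially true. Since $\lambda_1=1$, the mixture $\bpi_1$ is the deterministic policy $\mu_1$. A finite $C$ relative to $\mu_1$ forces every policy to agree with $\mu_1$ on all states it visits. Then $\gZ$ is constant and $h_K=0$.

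\medskip\noindent\textbf{Time index.}
Their pseudocode builds $\hat d_k$ from $s_1,\dots,s_H$, while their analysis of the estimator uses $s_0,\dots,s_{H-1}$. We use the latter, which matches the definition of $d[\bpi]$, together with the normalization of the pseudocode.

\medskip\noindent\textbf{Norm or squared norm.}
Their assumption prints $\eapp$ as a squared norm. It enters their bound through the result of \citet{lvy}, where it is a norm, and it has to be one for the following reason.

Take $\gS=\gA=\{0,1\}$, $\gamma=1/2$, start state $0$ and goal $1$. From either state, let action $a$ lead to the goal with probability $a\tau$, where $\tau=1/100$. Use uniform i.i.d.\ data, so that $C=4$. Let $\gF=\{0\}$, with ties broken toward action $0$. Then $h_K\ge\tau/2-\tau^2/8$, and the squared Bellman error is at most $\tau^2$. With the squared reading, large budgets would give $h_K\le16\tau^2$, which is false.

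\medskip\noindent\textbf{Independence.}
Their proof applies an i.i.d.\ regression bound with sample size $HN_T$, so it assumes $L=1$. For whole trajectories the stated bound cannot hold for all $H$.

To see this, take $\gS=\{1,\dots,M\}\times\{0,1\}$, $\gA=\{0,1\}$, $\gamma=1/2$ and uniform $\rho_0$. Action $a$ moves $(i,b)$ to $(i,a)$, and the goals are the states $(i,1)$. Let $\gF$ contain all functions into $[0,V]$, so that $\eapp=0$. Pool the trajectories with one exploration batch of $N_T$ trajectories that use uniformly random actions. Then $\nu_k\ge1/(4M(K+1))$ and $d[\bpi](s,a)\le1/M$, so $C=4(K+1)$ is valid for every $H$.

Let least squares return $0$ at unobserved pairs, and break ties toward action $0$. With $M=4(K+1)N_T$, at most a quarter of the indices $i$ are ever observed, and on the others every $\mu_k$ plays $0$. Thus $\gZ(\bpi_K)\le\frac14+\frac18$, whereas always playing $1$ achieves $\frac34-\frac9{32M}$. So $h_K>\frac14$ with probability one. As $H$ and then $N$ tend to infinity, however, the stated bound tends to at most $1/(K+1)+4\sqrt{\log(2K/\delta_d)/(2N_T)}$. This is below $\frac14$ for suitably large $K$ and $N_T$.

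\end{document}
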